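# Approximation Schemes for Minimizing Prediction Error in Networks of Bounded Treewidth and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to Hierarchical Predictive Coding, the brain lowers the relative entropy between prediction and observation by revising beliefs, revising its model, gathering observations, or acting. Kwisthout showed that all four problems are intractable, and that they become tractable when the treewidth, the cardinality, the number $N$ of predicted variables, and the number of revisable quantities are all small. We show that the last two restrictions can be dropped at a price of $\varepsilon$ bits per predicted variable. Suppose that the observation is given by a Bayesian network without hidden variables, and that model and observation together have bounded treewidth and cardinality. Then, for every fixed $\varepsilon>0$, each of the four problems can be solved to within $\varepsilon N$ bits in deterministic polynomial time, even if beliefs range over all joint distributions on the hypotheses. Under the same assumptions, beliefs that factorize over groups of logarithmic size are optimal up to $\varepsilon$ bits per network variable, and logarithmic size is necessary in general. For joint beliefs the accuracy cannot be improved much: for every $\alpha>0$ it is PSPACE-hard to distinguish error $0$ from error at least $N^{1-\alpha}$.

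## 1 Introduction

Hierarchical Predictive Coding (HPC) describes the cortex as a stack of generative models, each of which predicts the activity of the level below and responds to the error in that prediction [5, 11]. Much of the appeal of the theory rests on two computational assumptions. The first is that prediction error can be minimized efficiently, at least approximately. The second is that a global error can be minimized through local computations [16].

Kwisthout [17] put the first assumption to the test. He represented a level of the hierarchy by a Bayesian network and formalized four ways of lowering the error: belief revision, model revision, adding observations, and intervention. Each turned out to be PP-hard or worse. He obtained tractability by bounding the treewidth, the cardinality of the variables, the number of prediction variables, and the number of quantities that may be revised. The first two bounds are the usual conditions for efficient inference. The other two say that there is little to predict and little to choose, which is far from the situation of a sensory system. With many prediction variables, however, the error is an exponentially long sum that does not factorize. With many hypothesis variables, a belief is itself an exponentially large object. This leaves open whether large-scale error minimization is feasible even in those models where inference is.

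In this paper we show that it is, in the sense of polynomial-time approximation. We assume that the observed distribution is a Bayesian network without hidden variables, and that it has bounded treewidth and cardinality jointly with the model. For each of the four mechanisms we then find a revision within $\varepsilon N$ bits of the optimum, where $N$ is the number of prediction variables (Theorems 3 and 4). If the unavoidable error is at least a constant per variable, this is also an arbitrarily good relative approximation. We do not assume that dependences are weak or decay with distance. A single hidden bit may aggregate all hypotheses and control all predictions.

The algorithms rest on a version of the second assumption. The network is divided into modules, each module minimizes a local relative entropy, and the modules are coordinated by messages of polynomial size. We also determine how local a belief can be. To lose only a small constant per network variable, independent groups of logarithmically many hypothesis variables are sufficient, and in general necessary (Theorems 1 and 2). Finally, revising a joint belief to within $N^{1-\alpha}$ bits is PSPACE-hard already for treewidth three and constant cardinality (Theorem 5).

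Section 2 gives definitions and discusses earlier work. In Section 3 we decompose the prediction error, and in Section 4 we compare local and global minimization. Section 5 treats model revision, observation, and intervention, and Section 6 treats belief revision. In Sections 7 and 8 we examine the limits on the accuracy and on the parameters. Section 9 concludes.

## 2 Preliminaries

Following [17], a level of the hierarchy is a Bayesian network $\mathcal B$ with rational conditional probability tables (CPTs). Its variables $\mathbf V$ are divided into hypothesis variables Hyp, which are sources, prediction variables Pred, which are sinks, and intermediate variables Int. We put $N=|\mathrm{Pred}|$. The *family* of a variable consists of the variable and its parents. The prediction error is

$$D_{\mathrm{KL}}=\sum_{\mathbf y}\Pr\nolimits_{(\mathrm{Pred})}(\mathbf y)\log\frac{\Pr_{(\mathrm{Pred})}(\mathbf y)}{\Pr_{(\mathrm{Obs})}(\mathbf y)},$$

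where $\Pr_{(\mathrm{Pred})}$ is the marginal of $\mathcal B$ on Pred. The error is $\infty$ if the prediction gives positive probability to an outcome that the observation excludes.

Since $N$ is large, the observation needs a concise description. We assume that it is a Bayesian network whose variables are exactly Pred. We write $c$ for the largest cardinality of a variable and $w$ for the treewidth of the union of the two moral graphs. If the observed variables are independent, $w$ is just the treewidth of $\mathcal B$.

We consider the following *revisions*.

- In *belief revision*, the prior over Hyp is replaced by an arbitrary joint distribution.
- In *model revision*, each row of each CPT is chosen from the convex hull of at most $c$ given rational distributions. This covers revising a designated set of parameters, with the others kept fixed or rescaled proportionally. It also covers belief revision with independent hypotheses.
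- In *adding observations*, we choose a value $\mathbf o$ of positive probability for a given set $\mathbf O\subseteq\mathrm{Int}$ and condition on it.
- In *intervention*, we replace the CPTs of a given set $\mathbf A\subseteq\mathrm{Int}$ by point masses of our choice.

For each mechanism, OPT denotes the least error that a revision can attain.

**$\varepsilon$-BeliefRevision** (and likewise **$\varepsilon$-ModelRevision**, **$\varepsilon$-AddObservation**, **$\varepsilon$-Intervention**)
**Instance:** A network $\mathcal B$, an observation $\Pr_{(\mathrm{Obs})}$, and the designated variables or parameters.
**Output:** A revision with $D_{\mathrm{KL}}\le\mathrm{OPT}+\varepsilon N$ and a number within $\varepsilon N$ of OPT, or a correct report that $\mathrm{OPT}=\infty$.

### 2.1 Computational Complexity

We assume familiarity with NP, PP, and PSPACE. The bit length of an instance is denoted by $n$. Constants hidden in $O(\cdot)$ may depend on $w$ and $c$, and on nothing else. Logarithms have base 2 and are evaluated to the precision needed, and $0\cdot\infty=0$.

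We write $H$ for entropy and $h_2$ for the binary entropy function. We use the standard inequalities of information theory [6], in particular $H(U\mid S)\le H(U)\le H(U\mid S)+H(S)$. Suppose that random vectors $U,U'$ have at most $a$ coordinates with at most $K$ values each, and can be coupled so that on average at most $\kappa a$ coordinates differ, where $\kappa\le1/2$. Applying Fano's inequality to each coordinate and using concavity gives

$$|H(U)-H(U')|\le a\,\bigl(h_2(\kappa)+\kappa\log K\bigr).\tag{1}$$

### 2.2 Previous Work

The analysis of [17] was continued by Donselaar [8] for active inference, and by Kwisthout and van Rooij [18] for the subcomputations of predictive processing in general. We know of no earlier polynomial-time approximation scheme that lets both the number of predictions and the number of choices grow. Work on divergences with hidden variables, such as the exact method of [19] and the approximation of total variation distance in [3], concerns the evaluation of two given models.

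For bounded treewidth and cardinality, fully polynomial approximation schemes exist for MAP [7] and for limited memory influence diagrams [20]. We borrow their technique of propagating rounded tables. Their objectives are linear in the distribution, whereas ours contains the entropy of a large marginal.

Cutting a chain into blocks is classical for finite-state channels that forget their initial state [12]. Without forgetting, the limiting capacity cannot even be approximated by an algorithm [9]. Conditioning on a statistic of low entropy and then passing to a product of marginals is a known route to mean-field bounds [2, 15], and we follow it in Section 4. Theorem 2 uses probability amplification in the manner of Valiant [24]. Theorem 5 uses the arithmetization of Shamir [22] and Shen [23]. The idea that such protocols stay sound when only certain marginals are independent of the challenges comes from work on no-signalling provers [14].

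## 3 Decomposing Relative Entropy in HPC

We first bring the four problems into a common form. Every variable of $\mathcal B$ receives a *menu* of tables over its family.

- For a hypothesis variable in belief revision, and for a variable in $\mathbf A$, the menu consists of the point masses.
- For a variable in $\mathbf O$, it consists of the CPT multiplied by the indicator of a value.
- In model revision, it consists of the CPTs whose convex weights are multiples of $n^{-3}$.
- In all other cases, it contains only the given CPT.

Menus have size $n^{O(1)}$. The grid in model revision costs only $O(1/n)$ bits. Indeed, round the weights of each row down and give the remainder to a weight that was positive. The support of the prediction does not grow, and the prediction moves by $O(n^{-2})$ in total variation. The claim follows from (1) with $a=1$, since finite values of $-\log\Pr_{(\mathrm{Obs})}$ are $O(n)$.

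Compute a tree decomposition of width $w$ [4]. For every variable, attach a leaf whose bag is its family in $\mathcal B$. For every prediction variable, also attach an *output leaf* whose bag is its family in the observation network. After duplicating bags we have a tree $T$ with $O(|\mathbf V|)$ nodes and maximum degree three.

The *state* of an edge is an assignment to the variables shared by its two bags, so there are at most $K=c^{w+1}$ states. The leaf of a variable carries its menu. Every other node carries the indicator that the states of its edges agree on common variables. Consistent assignments of states then correspond exactly to assignments to $\mathbf V$.

A *choice* $x$ selects one table from each menu. The normalized product of all tables is the resulting distribution of the states. Choices whose product vanishes identically are impossible observations and are not admissible. In belief revision a choice is an assignment to Hyp, the product is already normalized, and a revision is a distribution $\mu$ over choices. In the other problems a revision is a single choice, which we identify with a point mass.

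Let $U_i$ be the state at the $i$th output leaf, and let $q_i(U_i)$ be the corresponding CPT entry of the observation network. Put $\gamma_i=\log(2K/q_i)$ and $\gamma=\sum_i\gamma_i(U_i)$. The vector $U=(U_1,\dots,U_N)$ is a one-to-one function of the prediction variables. Hence we may minimize

$$F(\mu)=\mathbb E[\gamma]-H(U)=D_{\mathrm{KL}}+N\log 2K.$$

A *cluster* is a connected set of nodes with at most four boundary edges. A *hierarchy* splits a cluster recursively, one edge at a time, until single nodes remain. We use a standard balancing argument (compare [10]).

**Lemma 1.** *In a tree of maximum degree three, every cluster has a hierarchy, computable in polynomial time, with the following property. If a cluster of the hierarchy has $a$ nodes, then for each real $\ell\ge1$ at most $8a/\ell$ of the clusters within it have more than $\ell$ nodes.*

*Proof.* If a cluster has at most three boundary edges, cut off the largest branch at a centroid. Both parts have at most $3/4$ of the nodes. If it has four boundary edges, the degree bound gives an internal edge that separates them two and two. Cutting it leaves parts with three boundary edges each.

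Sizes thus shrink by a factor $3/4$ every two generations. So each node lies in at most two clusters with size in $(\ell(4/3)^i,\ell(4/3)^{i+1}]$, and there are at most $2a(3/4)^i/\ell$ such clusters. Summing over $i\ge0$ gives the bound. □

Let $C$ be a cluster, $S_C$ its boundary states, $U_C$ its outputs, and $\gamma_C$ the corresponding part of $\gamma$. For a choice $x$ on $C$, let $Z^x_C(s)$ be the product of the tables in $C$, summed over the internal states with $S_C=s$. If $Z_C^x(s)>0$, normalization gives a distribution $P^x_C(\cdot\mid s)$ of $U_C$. Let $G^x_C(s)$ be $Z^x_C(s)$ times the expectation of $\gamma_C$ under this distribution, and $0$ if $Z^x_C(s)=0$. If $C$ splits into $A$ and $B$ along an edge with state $r$, then

$$Z_C=\sum_r Z_AZ_B,\qquad G_C=\sum_r\,(G_AZ_B+Z_AG_B).\tag{2}$$

Given a hierarchy, evaluate (2) from the bottom up. At each cluster, round all positive finite entries down to integer powers of $1+n^{-4}$. The resulting pair $(\hat Z_C,\hat G_C)$ is the *summary* of $x$. Summaries have three properties.

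1. The summary on $C$ is a function of the summaries on its two parts.
2. It is within a factor $(1+n^{-4})^{2|T|}=1+O(n^{-3})$ of $(Z_C,G_C)$ in every entry. In particular, zeros and infinities are exact.
3. There are only $n^{O(1)}$ summaries, since a table has at most $K^4$ entries and positive finite entries lie between $2^{-O(n^2)}$ and $2^{O(n)}$.

Now cut $m$ edges of $T$ so that the components are clusters of the hierarchy. We call these *modules*, and write $S$ for the states of the cut edges. A revision is *modular* if it is a product $\mu=\bigotimes_C\mu_C$ over the modules. Every single choice is modular. Put

$$Z_C^{\mu_C}(s)=\sum_x\mu_C(x)Z^x_C(s),\qquad P_C^{\mu_C}(\cdot\mid s)=\sum_x\frac{\mu_C(x)Z^x_C(s)}{Z_C^{\mu_C}(s)}\,P^x_C(\cdot\mid s).$$

The *local error* $L_C^{\mu_C}(s)$ is $\mathbb E[\gamma_C]-H(U_C)$, evaluated under $P_C^{\mu_C}(\cdot\mid s)$. The total local error is $L(\mu)=\sum_C\mathbb E\bigl[L_C^{\mu_C}(S_C)\bigr]$.

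**Lemma 2.** *Every modular revision satisfies $F(\mu)\le L(\mu)\le F(\mu)+m\log K$.*

*Proof.* Given $S$, the vectors $U_C$ are independent with distributions $P_C^{\mu_C}(\cdot\mid S_C)$. Hence $L(\mu)=\mathbb E[\gamma]-H(U\mid S)$. Moreover $H(S)\le m\log K$. □

Let $\Lambda_C$ be the sum, over the output leaves in $C$, of the largest finite value of $\gamma_i$. Then $\sum_C\Lambda_C=O(n)$. Local errors are zero in a module without outputs, and otherwise lie in $[1,\Lambda_C]\cup\{\infty\}$. We call two tables *close* if they agree entrywise up to a factor $1+O(n^{-2})$.

**Lemma 3.** *Under two close distributions of $(S_C,U_C)$, the values of $\mathbb E[\gamma_C]-H(U_C\mid S_C)$ are both infinite or differ by $O(n^{-2}\Lambda_C)$.*

*Proof.* We may assume that $C$ has outputs. Let $\theta$ be the factor. The supports coincide, and finite expectations of $\gamma_C$ differ by at most $(\theta-1)\Lambda_C$. Conditional probabilities agree up to a factor $\theta^2$. So each conditional entropy is at most $\theta$ times the other plus $2\log\theta$, and both are at most $\Lambda_C$. □

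## 4 Local and Global Minimization

In this section we consider belief revision. An optimal belief may correlate all modules. Simply taking the product of its marginals can change the hidden states, and with them the entire prediction. We therefore first make each module look the same from the outside, whichever of its hypotheses is drawn.

Two choices on a module are in the same *class* if they have the same table $\hat Z_C$. If $m=0$, then $Z_C=1$ for all choices, and we put them all in one class. A modular revision is *homogeneous* if each $\mu_C$ is supported on one class.

**Lemma 4.** *For every joint prior $\mu$ there is a homogeneous revision $\nu'$ with $L(\nu')\le F(\mu)+O(m\log n+1/n)$.*

*Proof.* Assume $F(\mu)<\infty$. Draw $X$ from $\mu$, and let $\tau$ list the classes of its restrictions $X_C$. Then $H(\tau)=O(m\log n)$. Since $H(U)\le H(U\mid\tau)+H(\tau)$, conditioning on a suitable value of $\tau$ gives a prior $\nu$ with $F(\nu)\le F(\mu)+O(m\log n)$.

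Let $\nu'$ be the product of the marginals $\nu_C$. Under either $\nu$ or $\nu'$, the probability that $S=s$, $X_C=x$, and $U_C=u$ equals

$$\nu_C(x)\,Z^x_C(s_C)\,P^x_C(u\mid s_C)\cdot\mathbb E\Bigl[\,\prod_{C'\ne C}Z_{C'}^{X_{C'}}(s_{C'})\Bigm|X_C=x\Bigr].$$

The product has $O(n)$ factors, and the classes fix each of them up to a factor $1+O(n^{-3})$. So the distributions of $(S_C,U_C)$ under $\nu$ and $\nu'$ are close. By Lemma 3 and subadditivity of entropy,

$$\begin{aligned}L(\nu')&\le\mathbb E_\nu[\gamma]-\sum_CH_\nu(U_C\mid S_C)+O(1/n)\\&\le\mathbb E_\nu[\gamma]-H_\nu(U\mid S)+O(1/n)\\&\le F(\nu)+m\log K+O(1/n).\qquad\square\end{aligned}$$

**Theorem 1.** *Fix $w$ and $c$. For every instance of belief revision and every $\ell\ge1$, Hyp can be divided into groups of at most $\ell$ variables such that some prior under which the groups are independent has error at most $\mathrm{OPT}+O(|\mathbf V|\log n/\ell)$.*

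*Proof.* Apply Lemma 1 to $T$, and take as modules the maximal clusters with at most $\ell$ nodes. Then $m\le8|T|/\ell$. Group the hypothesis variables by the module that contains their leaf. If $m=0$ there is nothing to prove. Otherwise apply Lemmas 4 and 2. □

Groups of size $O(\varepsilon^{-1}\log n)$ thus lose at most $\varepsilon$ bits per variable. One might expect groups of constant size to do as well. We now construct a polytree for which they do not.

Let $r$ be large and even. Choose integers $a_1,\dots,a_r\in[1,2^{r/2}]$ such that $\mathbf a\cdot\mathbf v\neq0$ for every nonzero $\mathbf v\in\{-1,0,1\}^r$ with at most $r/20$ nonzero entries. A random choice works: there are at most $2^{(h_2(1/20)+1/20)r}<2^{r/2}$ such vectors, and each fails with probability at most $2^{-r/2}$. Put $A=\sum_ia_i$. For some $t$, the set $\mathcal C=\{\mathbf h\in\{0,1\}^r:\mathbf a\cdot\mathbf h=t\}$ has at least $2^r/(A+1)\ge2^{r/3}$ elements. Let $d$ be least such that $\Delta=\frac14(2/3)^d\le1/(2A^2)$, and put $b=3^d$.

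The network has $b$ blocks of $r$ hypothesis bits. Along each block runs a chain whose $i$th variable copies $h_i$ with probability $a_i/(a_1+\dots+a_i)$ and otherwise copies its predecessor. The chain ends in a coin with mean $\mathbf a\cdot\mathbf h/A$. Using four-valued variables we run two such chains with independent randomness, obtaining coins $\xi,\xi'$. An *alarm* bit equals 1 with probability $\frac12+\frac12(\xi-t/A)(\xi'-t/A)$. Given $\mathbf h$, its mean is

$$\frac12+\frac{(\mathbf a\cdot\mathbf h-t)^2}{2A^2}.$$

The alarms feed a complete ternary tree of majority gates of depth $d$. The prediction variables are copies of the $rb$ hypothesis bits, together with $88rb$ children of the top gate. These children are fair coins if the gate is 0 and are all zero otherwise. The observation is uniform, so $D_{\mathrm{KL}}=N-H(\mathrm{Pred})$.

**Theorem 2.** *There are a constant $\beta>0$ and instances with $N$ arbitrarily large, $w\le3$, $c\le4$, $|\mathbf V|=O(N)$, $n=N^{O(1)}$, and uniform observation, with the following property. Every prior under which Hyp splits into independent groups of at most $\beta\log N$ variables has error at least $\mathrm{OPT}+\beta N$.*

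*Proof.* Under the uniform prior on $\mathcal C^b$ the top gate is a fair coin, so $H(\mathrm{Pred})\ge rb/3+44rb$. Now take a prior with independent groups of size at most $r/20$. Let $\varphi$ be the expected fraction of blocks outside $\mathcal C$.

We first bound the entropy of one block $\mathbf h$. Let $p_g$ be the probability that the part of group $g$ in this block differs from its most likely value, and let $p=\min(1,\sum_gp_g)$. Then $H(\mathbf h)\le1+pr$. The contributions of the groups to $\mathbf a\cdot\mathbf h$ are independent, and each is a one-to-one function of the bits involved. Also, the largest atom of an independent sum is at most that of any partial sum.

If some $p_g\ge1/8$, it follows that $\Pr(\mathbf h\notin\mathcal C)\ge1/8$. Otherwise select groups whose $p_g$ add up to some $\sigma\in[p/8,1/4]$. With probability at least $3/4$ none of them deviates, which identifies the largest atom of their partial sum. With probability at least $\sigma(1-\sigma)$ exactly one deviates, and then that atom is missed. In both cases $\Pr(\mathbf h\notin\mathcal C)\ge p/11$. Summing over the blocks gives $H(\mathrm{Hyp})\le b+11\varphi rb$.

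Next, fix a hypothesis with a fraction $f$ of its blocks outside $\mathcal C$. The alarms are then independent. To bound the mean of the top gate from below, we may by monotonicity lower the alarm means of those blocks to $1/2+\Delta$. A majority gate whose input means exceed $1/2$ by $x,y,z$ has excess $(x+y+z)/2-2xyz$. Excesses at height $i$ therefore lie between $0$ and $M_i=\Delta(3/2)^i$, and a gate with inputs at that height has excess at least $(1-4M_i^2/3)(x+y+z)/2$. Since $\sum_{i<d}4M_i^2/3\le1/15$, the top gate has excess at least $\frac{14}{15}f\Delta(3/2)^d\ge f/8$.

Consequently

$$H(\mathrm{Pred})\le b+11\varphi rb+1+88rb\,(1/2-\varphi/8)=b+1+44rb.$$

The loss is at least $rb/3-b-1$. As $N=89rb$ and $\log N=O(r)$, the theorem follows. □

## 5 Revision of Models, Observation, and Intervention

To obtain an error proportional to $N$ rather than $|\mathbf V|$, we must measure modules by their outputs. A module may then have exponentially many choices. We replace these by a short catalogue. Recording every table to high precision would make the catalogue too long for Section 6, so we record large clusters precisely and small clusters coarsely.

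By padding, assume $N\ge3$ and $n\ge1/\varepsilon$. Assume also that $\varepsilon$ is below a suitable constant. The smallest subtree of $T$ that contains the output leaves consists of $2N-3$ paths between its leaves and branch nodes. Cut one edge on each path, taking the edge at the output leaf if there is one. This divides $T$ into $2N-2$ *atoms*. Each atom is either a single output leaf, or has three boundary edges and no outputs.

Apply Lemma 1 to the tree of atoms, and continue the hierarchy by applying it inside each atom. Let $a(C)$ be the number of atoms in a cluster $C$. The modules are the maximal clusters with $a(C)\le\ell$, where $\ell$ is chosen later. Thus $m\le16N/\ell$.

Let $C$ lie within a module, have at least two atoms, and split into $A$ and $B$. Given $S_C=s$, the state $r$ of the splitting edge has distribution

$$J_C(r\mid s)=\frac{Z_AZ_B}{\sum_{r'}Z_AZ_B}.$$

Evaluate this expression with $\hat Z_A$ and $\hat Z_B$, reading $0/0$ as $0$, and round it down to a multiple of $\varepsilon^2/a(C)$. The *signature* of a choice on a cluster lists these rounded tables for all clusters within it that have at least two atoms. Its *key* consists of its summary and its signature.

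The key on a cluster is a function of the keys on its two parts. We can therefore compute all attainable keys from the bottom up, keeping one *representative* choice for each. The representatives of a module form its *catalogue*.

For a distribution $\nu$ over choices on $C$, let $\bar L^\nu_C(s)$ be $\mathbb E[\gamma_C]-H(U_C)$ under the mixture $\sum_x\nu(x)P_C^x(\cdot\mid s)$. For a single choice this is the local error.

**Lemma 5.** *The catalogue of a module $C$ can be computed in time $n^{O(1)}2^{O(\ell\log(1/\varepsilon))}$. Let $\tilde\nu$ arise from $\nu$ by replacing each choice by its representative. If $Z^x_C(s)>0$ for all $x$ in the support of $\nu$, then*

$$\bar L^{\tilde\nu}_C(s)\le\bar L^\nu_C(s)+O\bigl(\varepsilon\,a(C)+n^{-2}\Lambda_C\bigr).$$

*Proof.* A cluster $C'$ contributes $O(\log(a(C')/\varepsilon))$ bits to the signature. Fewer than $a(C)$ clusters contribute, and by Lemma 1

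$$\sum_{C'}\ln a(C')=\int_1^\infty\bigl|\{C':a(C')>t\}\bigr|\,\frac{dt}{t}\le8a(C).$$

So a signature has $O(\ell\log(1/\varepsilon))$ bits. This bounds the number of keys, and hence the running time.

Let $x,x'$ have the same signature on a cluster $C'$ made up of atoms, and let both $Z$-values at $s$ be positive. We claim that their outputs given $s$ can be coupled to differ in $O(\varepsilon^2)(a(C')-1)$ places on average. For an atom this is clear, as it has no outputs or its output is $s$.

Otherwise, the two exact distributions $J_{C'}(\cdot\mid s)$ are at total variation distance $O(\varepsilon^2/a(C')+n^{-3})=O(\varepsilon^2/a(C'))$. Couple them optimally. If the sampled states differ, at most $a(C')$ outputs differ, which contributes $O(\varepsilon^2)$ to the expectation. If they agree, both parts have positive $Z$-values under both choices. The parts are conditionally independent, so we can couple each by induction. There is one contribution per split, which proves the claim.

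Averaging these couplings over $\nu$ couples the two mixtures. By (1), their entropies differ by $O(a(C)\varepsilon^2\log(1/\varepsilon))=O(\varepsilon a(C))$. Finally, the expectation of $\gamma_C$ under $P^x_C(\cdot\mid s)$ is $G^x_C(s)/Z^x_C(s)$. The summary fixes this ratio up to a factor $1+O(n^{-3})$. □

It remains to *coordinate* the modules. Suppose that each module has a list of candidates $\mu_C$. For each candidate, compute $Z_C=Z_C^{\mu_C}$, and compute $L_C^{\mu_C}$ by enumerating the at most $K^\ell$ values of $U_C$. Redefine $G_C=Z_CL_C^{\mu_C}$. Run the rounded recursion (2) on the clusters above the modules, keeping one combination of candidates for each summary. At the top, return a combination with $\hat Z>0$ that minimizes $\hat G/\hat Z$.

Without rounding, $G/Z$ at the top equals $L(\mu)$. Finite values of $L$ are $O(n)$. Coordination therefore minimizes $L$ over all admissible combinations, and evaluates the minimum, to within $O(1/n)$.

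**Theorem 3.** *For fixed $w$ and $c$ and every $\varepsilon\in(0,1/2]$, the problems $\varepsilon$-ModelRevision, $\varepsilon$-AddObservation, and $\varepsilon$-Intervention can be solved deterministically in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\,n^{O(1)}$.*

*Proof.* Take $\ell=\lceil1/\varepsilon\rceil$ and coordinate the catalogues. Suppose that OPT is finite. Let $x$ be an optimal choice, and let $\tilde x$ consist of its representatives. The tables $\hat Z_C$ are unchanged, so $\tilde x$ is admissible and the two distributions of $S$ are close. By Lemmas 5 and 2,

$$L(\tilde x)\le L(x)+O(\varepsilon N)\le F(x)+m\log K+O(\varepsilon N)=F(x)+O(\varepsilon N).$$

The returned choice $x'$ thus satisfies $F(x)\le F(x')\le L(x')\le F(x)+O(\varepsilon N)$. In particular, $L(x')-N\log2K$ estimates OPT. If OPT is infinite, Lemma 2 shows that every admissible combination has $L=\infty$, and the summaries reveal this. Dividing $\varepsilon$ by a constant completes the proof. □

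## 6 Revision of Beliefs

For belief revision we take $\ell=\lceil\varepsilon^{-1}\log n\rceil$, so that the loss in Lemma 4 is $O(\varepsilon N)$. The candidates of a module are now distributions over its catalogue. They are found by local minimization of relative entropy, once for every context in which the module might be placed.

A *context* consists of a class and a vector $\pi$ of weights on the boundary states. The weights are multiples of $n^{-2}$ in $[0,1]$, and they vanish wherever the $Z$-tables of the class do. There are $n^{O(1)}$ contexts.

Given a context, take the catalogue entries in its class, and discard those with $G_C(s)=\infty$ for some $s$ with $\pi(s)>0$. If any entries remain, minimize

$$\sum_{s:\,\pi(s)>0}\pi(s)\,\bar L_C^\nu(s)\tag{3}$$

over all distributions $\nu$ on them. This is a finite convex function on a simplex, and it is explicitly given by tables with at most $K^{\ell+4}$ numbers per entry. The ellipsoid method [13] minimizes it to within $n^{-2}$ in time polynomial in $n$ and the size of these tables. The solutions are the candidates of the module, and we coordinate them as before. Each candidate stays within one class, so the bounds on the range of the tables remain valid.

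**Theorem 4.** *For fixed $w$ and $c$ and every $\varepsilon\in(0,1/2]$, $\varepsilon$-BeliefRevision can be solved deterministically in time $(n/\varepsilon)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. The revised prior is a product of explicitly listed distributions, and its error is within $\varepsilon N$ of the optimum over all joint priors.*

*Proof.* The running time follows from Lemma 5, and infinite OPT is detected as in Theorem 3. Otherwise let $\mu$ be an optimal joint prior. Lemma 4 gives a homogeneous revision $\nu=\bigotimes_C\nu_C$ with $L(\nu)\le F(\mu)+O(\varepsilon N)$. Let $\pi_C$ be the distribution of $S_C$ under $\nu$, rounded *up* to multiples of $n^{-2}$. This preserves its support.

Consider any homogeneous revision $\omega$ with the same classes as $\nu$. Its distribution of $S$ is close to that under $\nu$. Moreover, the mixture weights that define $P_C^{\omega_C}(\cdot\mid s)$ are close to $\omega_C$. By Lemma 3,

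$$L(\omega)=\sum_C\sum_s\pi_C(s)\,\bar L_C^{\omega_C}(s)\pm O(1/n),\tag{4}$$

where one side is infinite only if the other is.

The distribution $\tilde\nu_C$ of Lemma 5 lies in the class of $\nu_C$. It has a finite value in (3) for the weights $\pi_C$, so it uses no discarded entries. Let $\omega_C$ be the candidate computed for this context. Its value in (3) exceeds that of $\tilde\nu_C$ by at most $n^{-2}$. We now apply (4) to $\omega$, then Lemma 5, and then (4) to $\nu$. This gives

$$L(\omega)\le L(\nu)+O(\varepsilon N)\le F(\mu)+O(\varepsilon N).$$

Coordination returns a revision $\omega'$ with $L(\omega')\le L(\omega)+O(1/n)$. By Lemma 2, $F(\mu)\le F(\omega')\le L(\omega')$. Dividing $\varepsilon$ by a constant completes the proof. □

## 7 The Complexity of More Accurate Belief Revision

We now show that the error in Theorem 4 cannot be reduced by any power of $N$, unless P = PSPACE. We reduce from the following PSPACE-complete problem.

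**QBF**
**Instance:** A fully quantified prenex formula on $k$ variables whose matrix is in 3-CNF, with no variable repeated in a clause.
**Question:** Is the formula true?

As in [22, 23], we define polynomials $f_0=1,f_1,\dots,f_R$ on $\mathbb F^k$. Here $\mathbb F$ is a field of characteristic two whose size $q$ satisfies $4R\le q<8R$. Round $i$ has a direction $j=j(i)$. If $g$ is the restriction of $f_{i-1}$ to the line through $z$ in direction $j$, then $f_i(z)=\Phi_i(g,z)$, where $\Phi_i$ is one of

$$g(z_j)\,\mathrm{cl}(z),\qquad g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad(1-z_j)g(0)+z_jg(1).$$

The first operation is used once per clause. Here $\mathrm{cl}$ is the multilinear polynomial of the clause, and $j$ is one of its variables. The next two are then used for the universal and existential quantifiers, innermost first. Each of these rounds is followed by $k$ rounds of the last kind, one per variable, which restore multilinearity.

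Thus $R$ is polynomial, every $f_i$ has degree at most two in each variable, and $f_R$ is the constant truth value of the formula. Each $\Phi_i$ depends on $z$ through at most three *active* coordinates, among which we always count $j$.

A *claim* is a triple $(i,z,g)$ with $\deg g\le2$, such that $g=1$ if $i=1$, and $\Phi_i(g,z)=1$ if $i=R$. Its *input* is $g(z_j)$ and its *output* is $\Phi_i(g,z)$. It is *honest* if $g$ is the actual restriction of $f_{i-1}$.

The *main* prediction bits, $W$ in number, consist of a point of $\mathbb F^k$, a flag $A_{i,g}$ for each round and polynomial, and a flag $B_{i,v}$ for each round and $v\in\mathbb F$. Round indices are read modulo $R$. Given a claim, the point is $z$ and the flags are fair coins, subject to one of four equally likely *modes*:

1. $A_{i,g}$ is set to 1.
2. $A_{i,g}$ is set to 0, and coordinate $j$ of the point is made uniformly random.
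3. $B_{i,v}$ is set to 1, where $v$ is the output.
4. $B_{i-1,v}$ is set to 0, where $v$ is the input.

**Lemma 6.** *If the formula is true, some distribution over claims makes the main bits uniform. If it is false, every distribution over claims leaves them at total variation distance at least $1/(40R^2q^3)$ from uniform.*

*Proof.* Let $\mu$ be a distribution over claims, and let $\bar\mu(i,z,g)$ be the average of $\mu(i,z,g)$ over $z_j$. Let $\mathrm{in}_i(z,v)$ and $\mathrm{out}_i(z,v)$ be the masses of the claims of round $i$ at $z$ with input, respectively output, $v$. Write flag values as signs $y_e=\pm1$. The probability of point $z$ and flags $y$ is proportional to $\Pr(\text{point}=z)+\sum_ed_e(z)y_e$, where

$$4d_{A_{i,g}}(z)=\mu(i,z,g)-\bar\mu(i,z,g),\qquad4d_{B_{i,v}}(z)=\mathrm{out}_i(z,v)-\mathrm{in}_{i+1}(z,v).$$

If the formula is true, take $(i,z)$ uniform and $g$ honest. The point is uniform and all $d_e$ vanish, using $f_R=f_0$ for the last round.

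Suppose that the formula is false and the distance is $\Delta$. Since $d_e(z)=\mathbb E[y_e\mathbf 1\{\text{point}=z\}]$, we have $\sum_z|4d_e(z)|\le8\Delta$ for every flag. In particular, the masses of consecutive rounds differ by at most $8q\Delta$. So round $R$ has mass at least $1/R-8Rq\Delta$.

Let $b_i$ be the mass of dishonest claims in round $i$; then $b_1=0$. Honest claims have output $f_i(z)$. For $i<R$, the claims of round $i+1$ with input different from $f_i(z)$ therefore have mass at most $b_i+8q\Delta$.

On the other hand, honesty does not depend on $z_j$, and a dishonest $g$ agrees with the actual restriction in at most two points. Wrong inputs in round $i+1$ thus have mass at least $(1-2/q)b_{i+1}$ under $\bar\mu$, and at most $8q^3\Delta$ less under $\mu$. Hence

$$(1-2/q)\,b_{i+1}\le b_i+16q^3\Delta.$$

As $(1-2/q)^R\ge1/2$, we get $b_R\le32Rq^3\Delta$. But $f_R=0$, so every claim of round $R$ is dishonest. Therefore $1/R\le40Rq^3\Delta$. □

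We still have to generate the main bits by a network of constant treewidth and cardinality. The *template* of a claim consists of $i$, $g$, and the values of the active coordinates. Number the templates $1,\dots,M$, where $M\le Rq^6$. For each main bit $t$ and each mode, a template prescribes one of four instructions: write 0, write 1, toss a coin, or copy a hypothesis bit $X_t$. The last instruction supplies the inactive coordinates of $z$.

Each main bit selects a template for itself. It has hypothesis bits $X_{t,2},\dots,X_{t,M}$ and a chain of intermediate variables $I_{t,1},\dots,I_{t,M}$. The variable $I_{t,\lambda}$ is drawn afresh if $\lambda=1$ or $X_{t,\lambda}=1$, and otherwise copies its predecessor. A fresh value consists of the four instructions of template $\lambda$ for bit $t$ and four independent coins with mean $\lambda/M$. Let $\lambda_t$ be the last index at which a fresh value is drawn. Main bit $t$ has as parents $I_{t,M}$, $X_t$, and a uniform intermediate variable that holds the common mode.

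To enforce agreement we add, for each $t<W$, an alarm bit to Pred. It uses the first two coins $\xi,\xi'$ of $I_{t,M}$ and the last two coins $\zeta,\zeta'$ of $I_{t+1,M}$, and equals 1 with probability $\frac12+\frac12(\xi-\zeta)(\xi'-\zeta')$. Given the hypothesis, the alarms are independent of each other and of the main bits, with means

$$\frac12+\frac{(\lambda_t-\lambda_{t+1})^2}{2M^2}.$$

All cardinalities are at most $4^4\cdot2^4=2^{12}$. A tree decomposition of width three is obtained from the path of bags $\{\text{mode},I_{t,M},I_{t+1,M},\text{alarm}_t\}$ by attaching the families of the main bits and of the chains.

**Theorem 5.** *For every $\alpha>0$ it is PSPACE-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge N^{1-\alpha}$ in belief revision over joint priors, even for $w\le3$, $c\le2^{12}$, and uniform observation.*

*Proof.* If the formula is true, encode the distribution of Lemma 6 with all $\lambda_t$ equal. The prediction is then uniform.

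Suppose that it is false, and that a prior yields a prediction at distance $\Delta$ from uniform. The alarms show that the $\lambda_t$ fail to be all equal with probability at most $2WM^2\Delta$. If this bound is below 1, we condition on their equality and apply Lemma 6. In either case,

$$(1+2WM^2)\,\Delta\ge1/(40R^2q^3).$$

By Pinsker's inequality, $\mathrm{OPT}\ge1/p$, where $p$ is polynomial in the size of the formula.

Let $N_0$ be the number of prediction bits so far. Take polynomially many disjoint copies of the network, enough to make $N^\alpha\ge pN_0$. A true formula still gives $\mathrm{OPT}=0$. By subadditivity of entropy, the error of any joint prior is at least the sum of the errors of its marginals on the copies. A false formula therefore gives $\mathrm{OPT}\ge N/(pN_0)\ge N^{1-\alpha}$. □

The upper bound $\mathsf{NP}^{\mathsf{PP}}$ given for belief revision in [17] relies on guessing the revised prior, and so concerns priors with short descriptions. By Theorem 5, it does not extend to all joint priors unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf{PSPACE}$.

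## 8 Parameterized Complexity

Of the four parameters used in [17], our schemes retain treewidth and cardinality. Standard constructions show that neither can be dropped, and that the treewidth must take the observation into account.

**Theorem 6.** *There is an $\varepsilon>0$ for which all four problems are NP-hard in each of the following cases:*

*(a) $c=2$, the observation is uniform, and $w$ is unrestricted;*

*(b) $w=2$, the observation is uniform, and $c$ is unrestricted;*

*(c) $c=2$, $\mathcal B$ has treewidth one, and the observation network is unrestricted.*

*Proof.* We use binary source variables $X_i$, declared to be hypotheses, revisable, observable, or intervenable as the problem requires. For (a) and (b), they feed a test. If the test succeeds, the $N$ prediction bits are fair coins, and otherwise they are zero. A failure probability $p$ then gives an error between $pN-1$ and $pN$.

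In (a), the test is a Boolean circuit for a 3-CNF formula, as in [17]. The least $p$ is 0 or 1 according to satisfiability. In (b), we follow [21]. A clause is drawn at random and passed along a chain, whose $i$th variable switches to a special value if $X_i$ satisfies the clause. The least $p$ is the least fraction of violated clauses. By the PCP theorem [1], it is NP-hard to distinguish zero from some positive constant.

In (c), the observation network is the circuit with uniform inputs. The network $\mathcal B$ predicts the output gate to be true, and copies every other circuit variable from its own $X_i$. Then OPT is finite exactly if the formula is satisfiable. □

## 9 Conclusion

Approximate minimization of prediction error does not require few predictions or few choices. When a model and an observation without hidden variables jointly have bounded treewidth and cardinality, all four mechanisms can be carried out in polynomial time to within any fixed error per predicted variable. For belief revision, this is achieved by coordinated local minimizations, while an error of $N^{1-\alpha}$ is already PSPACE-hard to attain.

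These results establish feasibility in principle. The exponents grow quickly with $w$ and $c$, and we do not propose the algorithms as neural mechanisms. Our modules are parts of a tree decomposition, so the results do not show that greedy descent, or minimization one level at a time, reaches a global optimum.

Three questions remain open. We do not know whether the exponent in Theorem 4 must depend on $\varepsilon$, whether the schemes extend to observations with hidden variables, or whether they extend to the divergence with its arguments reversed.
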